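# HOW MESH INDEPENDENT ARE THE GMRES ITERATES FOR INTEGRAL EQUATIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare GMRES for a compact fixed point problem $u-Ku=f$ with GMRES for a stable discretization of accuracy $\epsilon$ that preserves eigenvalue multiplicities. The right-hand side is fixed, and the continuous iteration is assumed not to terminate. Let $R$ be the largest modulus of an eigenvalue of $K$ whose generalized eigenspace is not generated by $f$. If $R<1$, the two sequences of iterates differ by $O(\epsilon)$, uniformly in the step. If $R>1$, this can fail. The sharp bound is then $\epsilon R^{(1+o(1))L}$, where $L$ is the number of continuous steps needed to reach residual $\epsilon$. We determine the discrepancy for each such discretization, up to an added $\epsilon$ and a factor $e^{o(L)}$. We also bound from both sides the number of extra steps needed to reach truncation error. A Nyström method for a self-adjoint Green's function attains the loss.

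**Key words.** Integral equations, GMRES, mesh independence, lower bounds

**AMS subject classifications.** 65F10, 65J10, 65R20

## 1. Introduction.

In this paper we ask how closely GMRES for a discretized integral equation follows GMRES for the equation itself. Campbell, Ipsen, Kelley, Meyer, and Xue [5] proved that one r-superlinear upper bound serves both iterations. They relate this to the mesh independence principle for Newton's method [1]. That principle says more: for a discretization of order $h^p$, the discrete and continuous *iterates* differ by $O(h^p)$ uniformly in the step, and the iteration counts for a fixed tolerance differ by at most one.

We show how far [5] can be improved in this direction. The obstruction is suggested by a detail of their proof, in which the minimal polynomial used in [4] is replaced by the characteristic polynomial. An eigenvalue at which these polynomials differ may be split by the discretization. We prove that this is harmless if the eigenvalue lies inside the unit disk. If it lies outside and the splitting affects $f$ at first order, the order of convergence of the iterates is lost.

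The closest earlier estimate is that of Sifuentes, Embree, and Morgan [13], specialized in [6] to low rank modifications of the identity. It bounds the increase of the $l$th residual norm under a perturbation by the size of the perturbation times a constant containing the maximum of the $l$th residual polynomial on a pseudospectrum. Stability of convergence rates is treated in [3] and [14]. For conjugate gradients it is a known phenomenon that tight clusters of large eigenvalues attract additional Ritz values and delay convergence [8], [7, §2.2]. That is also the mechanism here. What is new, to our knowledge, is an estimate of the iterates that holds at all steps, together with matching lower bounds for the discrepancy and the delay. We do not assume normality or diagonalizability.

### 1.1. GMRES.

Consider the equation $u-Ku=f$ in a complex Hilbert space $H$. We use exact arithmetic and $u_0=0$. The $l$th GMRES iterate [12] $u_l$ has residual $r_l=f-(I-K)u_l=p_l(K)f$, where $p_l$ solves

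$$\|r_l\|=\min\{\|p(K)f\| : \deg p\le l,\ p(1)=1\}. \tag{1.1}$$

Our polynomials are evaluated at $K$, and so are normalized at $1$. Minimality is equivalent to

$$(r_l,d(K)f)=0\quad\text{whenever } \deg d\le l \text{ and } d(1)=0. \tag{1.2}$$

We write $u_l^n$ and $r_l^n$ for the iterates and residuals of a discrete problem $U-K_nU=P_nf$ with norm $\|\cdot\|_n$. The quantities of interest are

$$\Delta_n=\sup_{l\ge0}\|u_l^n-P_nu_l\|_n,\qquad \delta_n=\sup_{l\ge0}\big|\,\|r_l^n\|_n-\|r_l\|\,\big|,$$

and the iteration counts

$$L(\tau)=\min\{l:\|r_l\|\le\tau\},\qquad L^n(\tau)=\min\{l:\|r^n_l\|_n\le\tau\}.$$

### 1.2. Motivating Example.

Let $\kappa>0$ not be the square of an integer. On $2\pi$-periodic functions, let

$$Ku(x)=\int_0^{2\pi}k(x,y)u(y)\,dy,\qquad k(x,y)=\frac{\kappa}{\pi}\sum_{j\ge1}\frac{\cos j(x-y)}{j^2}.$$

Thus $k$ is $\kappa$ times the periodic Green's function of $-d^2/dx^2$. The nonzero eigenvalues $\lambda_j=\kappa/j^2$ are double. Take

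$$f(x)=\sum_{j\ge1}2^{-j}(\cos jx+\sin jx).$$

We use the trapezoidal rule in the variable $t=x-\frac12\sin x$. With $h=2\pi/n$, the nodes and weights are given by

$$x_i-\tfrac12\sin x_i=ih,\qquad w_i=h/(1-\tfrac12\cos x_i),\qquad 1\le i\le n.$$

Set

$$(P_nu)_i=u(x_i),\qquad (K_nU)_i=\sum_jk(x_i,x_j)U_jw_j,\qquad (U,V)_n=\sum_iU_i\bar V_iw_i.$$

This is a second order method on a quasi-uniform mesh, and both $K$ and $K_n$ are self-adjoint. If $\kappa<1$, our results give $\Delta_n=O(n^{-2})$. If $\kappa>1$, however, both $\Delta_n$ and $\delta_n$ have the form

$$n^{-2+(\log\kappa+o(1))/\log\log n}. \tag{1.3}$$

Moreover, for all large $n$,

$$\big|L^n(n^{-2})-L(n^{-2})-\lfloor\sqrt\kappa\rfloor\big|\le1. \tag{1.4}$$

So solving to truncation error takes about $\sqrt\kappa$ more steps than the continuous problem predicts, however fine the mesh.

The same conclusions hold for the Euclidean scalar product $h\sum U_i\bar V_i$. The continuous iteration is then taken in the corresponding space $L^2(dt)$.

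### 1.3. Main Results.

We add a rate of consistency to the stability properties obtained in [5].

**Assumption 1.1.**

1. *$H$ is a complex Hilbert space, and $X\subset H$ is a Banach space with $\|\cdot\|\le\|\cdot\|_X$.*
2. *$K$ is compact on $H$ and bounded from $H$ to $X$, and $1\notin\sigma(K)$.*
3. *$f\in X$, and the vectors $f,Kf,K^2f,\dots$ are linearly independent.*
4. *$K_n$ is compact on a Hilbert space $H_n$, $P_n:X\to H_n$ is linear, $0<\epsilon_n\to0$, and for all $u,v\in X$*

$$|(P_nu,P_nv)_n-(u,v)|\le\epsilon_n(\|u\|_X\|v\|+\|u\|\,\|v\|_X), \tag{1.5}$$

$$\|K_nP_nu-P_nKu\|_n\le\epsilon_n\|u\|_X. \tag{1.6}$$

5. *The $K_n$ are uniformly bounded. On each compact set disjoint from $\sigma(K)$, the resolvents $(z-K_n)^{-1}$ exist and are uniformly bounded for large $n$. If a closed disk meets $\sigma(K)$ only in its center $\lambda\neq0$, then for large $n$ the eigenvalues of $K_n$ in the disk have total algebraic multiplicity equal to that of $\lambda$.*

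In the example, take $H=L^2$ and let $X$ be the periodic Sobolev space $W^{2,2}$. The trapezoidal error for an integrand $F$ is at most $Ch^2\int|F''|$, with the integral taken cell by cell. The kink of $k(x_i,\cdot)$ is at a node, so (1.6) holds with $\epsilon_n=Cn^{-2}$. The same error bound and the inequality $\|u'\|^2\le\|u\|\,\|u''\|$ give (1.5) for either scalar product.

For continuous kernels and positive convergent quadrature rules, item 5 is supplied by [5, Lemmas 2.1 and 2.2], which rest on [2]. (Exactness for constants is needed there only to scale the maximum norm.) Item 5 is unaffected by passing to a uniformly equivalent norm.

For an eigenvalue $\lambda\ne0$ of $K$, let $\Pi_\lambda$ and $\Pi^n_\lambda$ be the spectral projections of $K$ and $K_n$ for a disk as in item 5. Put $f_\lambda=\Pi_\lambda f$ and $f_\lambda^n=\Pi_\lambda^nP_nf$. Let $m_\lambda\ge0$ and $\nu_\lambda\ge1$ be the least integers with

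$$(K-\lambda)^{m_\lambda}f_\lambda=0,\qquad (K-\lambda)^{\nu_\lambda}\Pi_\lambda=0.$$

We call $\lambda$ **hidden** if $m_\lambda$ is less than its algebraic multiplicity. This is the notion of an uncontrollable eigenvalue from control theory [9]. An eigenvalue with two independent eigenvectors is hidden for every $f$. Let $R$ be the largest modulus of a hidden eigenvalue, with $R=0$ if there is none.

Define

$$\gamma_n(\lambda,k)=\min\{\|g(K_n)f_\lambda^n\|_n : g\text{ monic of degree }k\},\qquad \gamma_n(\lambda)=\gamma_n(\lambda,m_\lambda).$$

Thus $\gamma_n(\lambda)$ measures what survives in the discrete problem when we spend only as many roots on $\lambda$ as the continuous problem needs. Lemma 2.1 shows that $\gamma_n(\lambda)=O(\epsilon_n)$, and that it vanishes for large $n$ unless $\lambda$ is hidden. We call $\lambda$ **excited** if $\liminf\gamma_n(\lambda)/\epsilon_n>0$.

Finally, set $L_n=L(\epsilon_n)$. We shall see that $L_n\to\infty$ and $L_n=o(\log(1/\epsilon_n))$.

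**THEOREM 1.1.** *Let Assumption 1.1 hold and let $\rho>R$. There is $M$ such that, for all large $n$ and all $l\ge0$,*

$$\|r_l^n-P_nr_l\|_n\le M\epsilon_n\rho^l. \tag{1.7}$$

*If $R<1$, then $\Delta_n=O(\epsilon_n)$. No estimate (1.7) holds with $\rho$ less than the modulus of an excited eigenvalue.*

**THEOREM 1.2.** *Let Assumption 1.1 hold. Each of $\epsilon_n+\Delta_n$ and $\epsilon_n+\delta_n$ has the form*

$$e^{o(L_n)}\Big(\epsilon_n+\sum_{\lambda\in\sigma(K),\,|\lambda|>1}\gamma_n(\lambda)|\lambda|^{L_n}\Big). \tag{1.8}$$

*In particular, both are $\epsilon_n^{1-o(1)}$. If some excited eigenvalue has $|\lambda|>1$, then $\Delta_n/\epsilon_n\to\infty$ and $\delta_n/\epsilon_n\to\infty$.*

**THEOREM 1.3.** *Let Assumption 1.1 hold.*

*(a) If $\tau_n\to0$ and $\tau_n\ge\epsilon_n^{t}$ for a fixed $t<1$, then $|L^n(\tau_n)-L(\tau_n)|\le1$ for large $n$.*

*(b) Let $\tau_n\asymp\epsilon_ns^{L_n}$, where $s>0$ is not the modulus of a hidden eigenvalue. Let $D_-$ be the number of distinct excited eigenvalues with $|\lambda|>s$. Let $D_+$ be the sum of $\nu_\lambda$ over the hidden eigenvalues with $|\lambda|>s$. Then, for large $n$,*

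$$D_--1\le L^n(\tau_n)-L(\tau_n)\le D_++1.$$

Here $\asymp$ means that the ratio lies between two positive constants. The choice $s=1$ corresponds to stopping at truncation error. If the hidden eigenvalues with $|\lambda|>s$ are semisimple and excited, then $D_-=D_+$, and the delay is determined to within one step.

The last result shows that the loss is possible for every problem with $R>1$. It also shows that $\epsilon_n^{1-o(1)}$ is the best bound valid for all problems.

**THEOREM 1.4.** *Let $X=H=H_n$, $P_n=I$, and $0<\epsilon_n\to0$.*

*(a) If $K$ and $f$ satisfy items 1–3 and $\lambda$ is hidden, there is a rank one operator $E$ such that $K_n=K+\epsilon_nE$ satisfies Assumption 1.1 and $\lambda$ is excited. If $|\lambda|=R>1$, then $\Delta_n=\epsilon_nR^{(1+o(1))L_n}$.*

*(b) For any sequence $g_n=\epsilon_n^{-o(1)}$, one can choose such $H$, $K$, $f$, and $E$ with $\Delta_n\ge g_n\epsilon_n$ for large $n$.*

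Unlike the constant in [5], our constants may depend on $f$. When $R=1$ we obtain $\Delta_n\le\epsilon_ne^{o(L_n)}$, and we do not decide whether the last factor is needed.

In §2 we prove the theorems and then verify (1.3) and (1.4).

## 2. Proofs of the Theorems.

In §2.1 we collect resolvent estimates, and in §2.2 we describe the polynomials that make the continuous residual small. In §2.3 we bound the discrete residuals from above and below. The theorems follow in §2.4, and the example is completed in §2.5.

### 2.1. Consequences of Assumption 1.1.

As in [4] and [5], we split the spectrum. Fix $\alpha\in(0,1/2)$ such that $\Gamma_0=\{|z|=\alpha\}$ misses $\sigma(K)$. Let $\Lambda$ be the finite set of eigenvalues outside $\Gamma_0$. For $\lambda\in\Lambda$ let $\Gamma_\lambda=\{|z-\lambda|=\eta\}$. We take $\eta$ so small that the closed disks bounded by all these circles are disjoint and omit $1$. For large $n$ they contain $\sigma(K_n)$.

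Define $\Pi_0$, $\Pi_0^n$, $f_0$, and $f_0^n$ using $\Gamma_0$. For $\mu\in\Lambda\cup\{0\}$, write $|g|_\mu=\max_{\Gamma_\mu}|g|$. Positive constants $c$ and $C$ may depend on $\alpha$ and $\eta$, but not on $n$ or the step number. We always take $n$ large.

By (1.5),

$$\big|\,\|P_nu\|_n-\|u\|\,\big|\le2\epsilon_n\|u\|_X. \tag{2.1}$$

The identity $z(z-K)^{-1}=I+K(z-K)^{-1}$ shows that the resolvent is bounded on $X$ along each circle. Also,

$$(z-K_n)^{-1}P_n-P_n(z-K)^{-1}=(z-K_n)^{-1}(K_nP_n-P_nK)(z-K)^{-1}.$$

Let $g$ be analytic on and inside $\Gamma_\mu$, and let $u\in X$. Integration over $\Gamma_\mu$ gives

$$\begin{gathered}\|g(K)\Pi_\mu u\|_X\le C|g|_\mu\|u\|_X,\qquad \|g(K_n)\Pi^n_\mu\|_n\le C|g|_\mu,\\ \|g(K_n)\Pi^n_\mu P_nu-P_ng(K)\Pi_\mu u\|_n\le C\epsilon_n|g|_\mu\|u\|_X.\end{gathered} \tag{2.2}$$

With (2.1), this implies

$$\big|\,\|g(K_n)\Pi^n_\mu P_nu\|_n-\|g(K)\Pi_\mu u\|\,\big|\le C\epsilon_n|g|_\mu\|u\|_X. \tag{2.3}$$

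**LEMMA 2.1.** *Let $\lambda\in\Lambda$, and let $q_\lambda^n$ be a monic polynomial attaining $\gamma_n(\lambda)$.*

*(i) If $k<m_\lambda$, then $\gamma_n(\lambda,k)\ge c$.*

*(ii) $\gamma_n(\lambda)\le C\epsilon_n$, and $q_\lambda^n=(z-\lambda)^{m_\lambda}+O(\epsilon_n)$ coefficientwise.*

*(iii) If $\lambda$ is not hidden, then $\gamma_n(\lambda)=0$.*

*(iv) $\|(K_n-\lambda)^{\nu_\lambda}\Pi_\lambda^n\|_n\le C\epsilon_n$.*

*Proof.* The vectors $K^jf_\lambda$ with $j<m_\lambda$ are independent. By (2.3), $\|g(K_n)f^n_\lambda\|_n\ge c|g|_0$ whenever $\deg g<m_\lambda$. This proves (i).

Taking $g=(z-\lambda)^{m_\lambda}$ in (2.3) gives $\|g(K_n)f_\lambda^n\|_n\le C\epsilon_n$, and so bounds $\gamma_n(\lambda)$. The preceding lower bound, applied to $q_\lambda^n-(z-\lambda)^{m_\lambda}$, completes (ii).

If $\lambda$ is not hidden, $\Pi_\lambda^n$ has rank $m_\lambda$. Then (iii) follows from the Cayley–Hamilton theorem.

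The range of $\Pi_\lambda$ is a finite dimensional subspace of $X$. By (2.3), the map $u\mapsto\Pi_\lambda^nP_nu$ is uniformly bounded below on it. By equality of ranks, its image is the range of $\Pi_\lambda^n$. Now (2.3) with $g=(z-\lambda)^{\nu_\lambda}$ gives (iv). □

Put

$$m=\sum_{\lambda\in\Lambda}m_\lambda,\qquad q(z)=\prod_{\lambda\in\Lambda}(z-\lambda)^{m_\lambda}.$$

Let $q_n$ be the scalar multiple of $\prod_\lambda q_\lambda^n$ with $q_n(1)=q(1)$. It has degree $m$, and $q_n-q=O(\epsilon_n)$.

### 2.2. Polynomials for the Continuous Problem.

No nonzero polynomial $g$ satisfies $g(K)f_0=0$, since then $(gq)(K)f=0$. Hence there are monic polynomials $\pi_j$ of degree $j$ and numbers $\beta_j>0$ such that the Arnoldi vectors

$$v_j=\pi_j(K)f_0/\beta_j,\qquad j\ge0,$$

are orthonormal.

**LEMMA 2.2.** *We have $\beta_j/\beta_{j-1}\to0$. For large $j$, $\pi_j$ has no zeros in $|z|\ge\alpha$, and $z\pi_{j-1}(z)/\pi_j(z)\to1$ uniformly there. For such $j$ and $z$,*

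$$|g(z)|\le C|\pi_j(z)|\,\|g(K)f_0\|/\beta_{j-1}\qquad\text{if }\deg g<j. \tag{2.4}$$

*Proof.* By compactness, $\beta_j/\beta_{j-1}=(Kv_{j-1},v_j)\to0$.

Let $Q_j$ be the orthogonal projection onto $\mathrm{span}(v_0,\dots,v_{j-1})$, and let $B_j$ be the compression of $K$ to this space. On the closed span of all the $v_i$, the operator $K$ has spectral radius less than $\alpha$, and $Q_jKQ_j\to K$ in norm. Therefore $\|(z-B_j)^{-1}\|\le C$ for $|z|\ge\alpha$ and large $j$.

Let $\deg g\le j$, and let $\hat g$ be the coefficient of $z^j$ in $g$. Then $g(B_j)f_0=Q_jg(K)f_0$. As a polynomial in $\zeta$, the quotient $(g(z)-g(\zeta))/(z-\zeta)$ equals $\hat g\zeta^{j-1}$ plus terms of lower degree. Substitute $B_j$ for $\zeta$, apply the result to $f_0$, and pair with $v_{j-1}$. This gives

$$g(z)\big((z-B_j)^{-1}f_0,v_{j-1}\big)=\hat g\beta_{j-1}+\big((z-B_j)^{-1}Q_jg(K)f_0,v_{j-1}\big).$$

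For $g=\pi_j$ the right side is $\beta_{j-1}$, so $\pi_j(z)\ne0$. Dividing by this case, we find for $\deg g<j$ that

$$g(z)/\pi_j(z)=\big((z-B_j)^{-1}g(K)f_0,v_{j-1}\big)/\beta_{j-1}.$$

This proves (2.4). With $g=\pi_{j-1}$ it gives

$$z\pi_{j-1}(z)/\pi_j(z)=1+\big((z-B_j)^{-1}B_jv_{j-1},v_{j-1}\big),$$

and $\|B_jv_{j-1}\|\le\|Kv_{j-1}\|\to0$. □

For large $j$ set $\omega_j=\pi_j/\pi_j(1)$. Uniformly on compact subsets of $|z|\ge\alpha$,

$$\omega_{j+1}(z)/\omega_j(z)\to z,\qquad\text{and hence}\qquad |\omega_j(z)|=|z|^je^{o(j)}. \tag{2.5}$$

This is the source of the threshold $|\lambda|=1$.

**LEMMA 2.3.** *As $l\to\infty$,*

$$\|r_l\|\asymp\|\omega_{l-m}(K)f_0\|=\frac{\beta_{l-m}}{|\pi_{l-m}(1)|},\qquad \frac{\|r_{l+1}\|}{\|r_l\|}\to0. \tag{2.6}$$

*For any $l\geq0$, let $\deg d\le l$ and write $d=qa+b$ with $\deg b<m$. Then*

$$|a|_0+|b|_0\le C(2\alpha)^l\frac{\|d(K)f\|}{\|r_l\|},\qquad |a|_\lambda\le C(|\lambda|+2\eta)^l\frac{\|d(K)f\|}{\|r_l\|}. \tag{2.7}$$

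The second assertion in (2.6) is Moret's q-superlinear convergence theorem [11].

*Proof.* The vector $f-f_0$ has minimal polynomial $q$, and $(I-\Pi_0)d(K)f=b(K)(f-f_0)$. Hence $|b|_0\le C\|d(K)f\|$. Since $q(K)$ is invertible on the range of $\Pi_0$, it follows that $\|a(K)f_0\|\le C\|d(K)f\|$.

Apply Lemma 2.2 with $j=l-m+1$. For large $l$, on bounded subsets of $|z|\ge\alpha$,

$$|a(z)|\le C|\pi_{l-m}(z)|\,\|d(K)f\|/\beta_{l-m}. \tag{2.8}$$

Taking $d=p_l$ and $z=1$ gives

$$1\le C\big(1+|\pi_{l-m}(1)|/\beta_{l-m}\big)\|r_l\|.$$

By Lemma 2.2, the successive ratios of $\beta_j/|\pi_j(1)|$ tend to zero. So $\|r_l\|\ge c\beta_{l-m}/|\pi_{l-m}(1)|$. The trial polynomial $q\omega_{l-m}/q(1)$ gives the reverse inequality, and (2.6) follows.

For large $l$, (2.7) now follows from (2.5), (2.8), the bound on $|b|_0$, and $\|r_l\|\le C(2\alpha)^l$. For the finitely many other $l$, it holds because $d\mapsto\|d(K)f\|$ is a norm. □

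Since $r_l\ne0$ for all $l$, we have $L_n\to\infty$. By (2.6) and $\epsilon_n<\|r_{L_n-1}\|$, we also have $L_n=o(\log(1/\epsilon_n))$. Given any $Q$, for large $n$ every step beyond $L_n/2$ divides the residual norm by at least $Q$. Therefore

$$\log(\tau_n/\epsilon_n)=O(L_n)\quad\Longrightarrow\quad L(\tau_n)/L_n\to1. \tag{2.9}$$

### 2.3. Estimates for the Discrete Residuals.

For the upper bound, we move the outer roots of a polynomial so that they follow the discrete spectrum. Exchanging roots of a residual polynomial is a familiar device [15], and [5] places roots at the discrete eigenvalues. Here the exchange is made for all polynomials at once, which lets us compare the two least squares problems.

**LEMMA 2.4.** *For all $l\ge0$ we have $\|r_l\|_X\le C(2\alpha)^l$ and*

$$\|r_l^n-P_nr_l\|_n\le CE_l,\qquad E_l=\epsilon_n(2\alpha)^l+\sum_{\lambda\in\Lambda}\gamma_n(\lambda)(|\lambda|+2\eta)^l.$$

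*Proof.* The map $qa+b\mapsto q_na+b$, with $\deg b<m$, is a linear bijection of the polynomials of degree at most $l$. It preserves the value at $1$. For $d=qa+b$, define

$$\begin{aligned}Sd&=d(K)f=(qa)(K)f_0+b(K)f,\\ S_nd&=(q_na+b)(K_n)P_nf\\&=(q_na)(K_n)f_0^n+b(K_n)P_nf+\sum_{\lambda\in\Lambda}(q_na)(K_n)f_\lambda^n.\end{aligned}$$

By (2.2), $\|Sd\|_X\le C(|a|_0+|b|_0)$. With (2.7), this proves the bound on $\|r_l\|_X$.

Since $q_\lambda^n$ divides $q_n$, the term with index $\lambda$ has norm at most $C\gamma_n(\lambda)|a|_\lambda$. The other two terms differ from $P_nSd$ by at most $C\epsilon_n(|a|_0+|b|_0)$. Put $\theta=E_l/\|r_l\|$. Then (2.7) gives

$$\epsilon_n\|Sd\|_X+\|S_nd-P_nSd\|_n\le C\theta\|Sd\|. \tag{2.10}$$

If $\theta\le1$, then (1.5), (2.1), and (2.10) imply

$$|(S_nd,S_ng)_n-(Sd,Sg)|\le C\theta\|Sd\|\,\|Sg\| \tag{2.11}$$

for all $d$ and $g$ of degree at most $l$. Fix $\theta_0\in(0,1]$ so small that $\theta\le\theta_0$ forces $\|Sd\|\le2\|S_nd\|_n$.

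Suppose $\theta\le\theta_0$. Write $r_l^n=S_n(p_l+d)$ with $d(1)=0$. By (1.2) and its discrete analog, $(Sp_l,Sd)=0$ and $(r_l^n,S_nd)_n=0$. Thus (2.11) gives

$$\|S_nd\|_n^2=-(S_np_l,S_nd)_n\le C\theta\|r_l\|\,\|S_nd\|_n.$$

Hence $\|S_nd\|_n\le CE_l$. Adding (2.10) for $p_l$ proves the claim in this case.

Suppose $\theta>\theta_0$. Then $\|r_l\|\le CE_l$. By (2.1) and (2.10), both $\|P_nr_l\|_n$ and $\|S_np_l\|_n$ are at most $CE_l$. Since $\|r_l^n\|_n\le\|S_np_l\|_n$, the claim follows again. □

The lower bound is a count of roots. A polynomial that is nearly optimal for $f_0$ has only a few roots to spare for the outer eigenvalues.

**LEMMA 2.5.** *Fix an integer $D\ge-1$. Suppose that along a subsequence of $n$ we have $l=l(n)\to\infty$ and*

$$\|r_l^n\|_n+\epsilon_n(2\alpha)^l=o(\|r_{l-D-1}\|). \tag{2.12}$$

*Then there are integers $k_\lambda\ge0$ with $\sum_{\lambda\in\Lambda}k_\lambda\le D$ such that, along a further subsequence,*

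$$\|r_l^n\|_n\ge\gamma_n(\lambda,m_\lambda+k_\lambda)\,|\lambda|^le^{-o(l)}\qquad\text{for all }\lambda\in\Lambda.$$

*In particular, (2.12) is impossible for $D=-1$.*

*Proof.* Write $r_l^n=p(K_n)P_nf$ with $\deg p\le l$ and $p(1)=1$. Put $j=l-m-D$ and expand

$$p=g+\sum_{i=0}^{m+D}c_i\omega_{j+i},\qquad \deg g<j.$$

Let

$$t(z)=\sum_{i=0}^{m+D} c_iz^i,\qquad \xi=\|p(K)f_0\|/\|r_{l-D-1}\|.$$

By orthogonality, $\|g(K)f_0\|\le\|p(K)f_0\|$. So (2.4), (2.5), and (2.6) give

$$|p(z)/\omega_j(z)-t(z)|\le C\xi+o(1)|t|_0 \tag{2.13}$$

on compact subsets of $|z|\ge\alpha$. In particular, $|p|_0\le C(2\alpha)^l(|t|_0+\xi)$.

By (2.3),

$$\|p(K)f_0\|\le\|\Pi_0^nr_l^n\|_n+C\epsilon_n|p|_0.$$

Hence (2.12) gives $\xi\le o(1)(1+|t|_0+\xi)$, that is, $\xi=o(1+|t|_0)$. Setting $z=1$ in (2.13) now shows that $|t|_0\ge c$.

Along a further subsequence, $t/|t|_0$ converges to a nonzero polynomial $t_*$ of degree at most $m+D$. By (2.13),

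$$p/(|t|_0\,\omega_j)\to t_*$$

locally uniformly in $|z|>\alpha$. Let $n_\lambda\ge0$ be the order of vanishing of $t_*$ at $\lambda$. Then $\sum n_\lambda\le m+D$.

Fix $\lambda\in\Lambda$ and a sufficiently small $\eta'>0$. By Hurwitz's theorem, $p$ has exactly $n_\lambda$ zeros in the disk $|z-\lambda|\le\eta'$ for large $n$. Write $p=g_1g_2$, where $g_1$ is monic and has exactly these zeros. On the boundary of the disk,

$$|g_2|\ge c|\omega_j|\ge(|\lambda|-\eta')^le^{-o(l)}.$$

The function $1/g_2$ is analytic on the disk. Applying (2.2) on this smaller circle, we obtain

$$\gamma_n(\lambda,n_\lambda)\le\|g_1(K_n)f_\lambda^n\|_n=\|(1/g_2)(K_n)\Pi_\lambda^nr_l^n\|_n\le(|\lambda|-\eta')^{-l}e^{o(l)}\|r_l^n\|_n.$$

By (2.6) and (2.12), $\|r_l^n\|_n$ decays faster than any exponential in $l$. So the right side tends to zero, and Lemma 2.1(i) forces $n_\lambda\ge m_\lambda$. Set $k_\lambda=n_\lambda-m_\lambda$. Since $\eta'$ is arbitrarily small, the result follows. □

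**LEMMA 2.6.** *Let $\lambda$ be an eigenvalue of $K$, let $0<\rho<|\lambda|$, and put $\tau_n=\gamma_n(\lambda)\rho^{L_n}$. Suppose that $\tau_n\ge\epsilon_ns^{L_n}$ along a subsequence, for some $s>0$. Along that subsequence, $l=L(\tau_n)$ satisfies $l/L_n\to1$ and, for large $n$,*

$$\|r_l^n\|_n-\|r_l\|\ge c\tau_n.$$

*Proof.* The first claim is (2.9). If the second fails, then $\|r_l^n\|_n\le\|r_l\|+o(\tau_n)$ along a further subsequence. Choose $2\alpha<\min(s,|\lambda|)$. We have $\|r_l\|\le\tau_n<\|r_{l-1}\|$ and $\|r_l\|=o(\|r_{l-1}\|)$, so (2.12) holds with $D=0$. Lemma 2.5 then gives

$$2\tau_n\ge\gamma_n(\lambda)|\lambda|^{L_n}e^{-o(L_n)},$$

which contradicts $\rho<|\lambda|$. □

### 2.4. Completion of the Proofs.

The iterates are bounded in $H$. By Lemma 2.4 and the identity $u_l=f-r_l+Ku_l$, they are also bounded in $X$. Moreover,

$$(I-K_n)(u_l^n-P_nu_l)=P_nr_l-r_l^n+(K_nP_n-P_nK)u_l.$$

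Together with (2.1), this gives

$$\epsilon_n+\Delta_n\asymp\epsilon_n+\sup_l\|r_l^n-P_nr_l\|_n\ge c(\epsilon_n+\delta_n). \tag{2.14}$$

*Proof of Theorem 1.1.* Choose $2\alpha\le\rho$ and $R+2\eta\le\rho$. Lemmas 2.1 and 2.4 give (1.7). If $R<1$, take $\rho=1$ and use (2.14).

Suppose (1.7) holds with $\rho<|\lambda|$, where $\lambda$ is excited. By (2.1) and Lemma 2.4, $\|r_l^n\|_n-\|r_l\|\le C\epsilon_n\rho^l$ for all $l$. This contradicts Lemma 2.6 applied with any $\rho'\in(\rho,|\lambda|)$ and $s=\rho'/2$. □

*Proof of Theorem 1.2.* Let $G_n$ be the expression in parentheses in (1.8). For $l\le L_n$, Lemma 2.1(ii) gives $E_l\le C(1+2\eta)^{L_n}G_n$. For $l>L_n$, (2.1) and Lemma 2.4 give

$$\|P_nr_l\|_n\le C\epsilon_n,\qquad \|r_l^n\|_n\le\|r_{L_n}^n\|_n\le C(\epsilon_n+E_{L_n}).$$

Since $\eta$ is arbitrarily small, Lemma 2.4 and (2.14) yield both upper bounds.

Now let $\lambda$ be an eigenvalue with $1<\rho<|\lambda|$. Apply Lemma 2.6 with $s=1$ to those $n$ for which $\gamma_n(\lambda)\rho^{L_n}\ge\epsilon_n$. It follows that

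$$\epsilon_n+\delta_n\ge c\gamma_n(\lambda)\rho^{L_n}$$

for all large $n$. There are finitely many such $\lambda$, and $\rho$ is arbitrarily close to $|\lambda|$. With (2.14), this yields both lower bounds. The remaining statements follow from $L_n\to\infty$ and $L_n=o(\log(1/\epsilon_n))$. □

*Proof of Theorem 1.3.* Put $\ell=L(\tau_n)$. In both parts $\ell\to\infty$, so by (2.6),

$$\|r_{\ell+1}\|=o(\tau_n),\qquad \tau_n=o(\|r_{\ell-2}\|). \tag{2.15}$$

In (a), Theorem 1.2 gives $\delta_n=o(\tau_n)$. Hence $\|r^n_{\ell+1}\|_n\le\tau_n<\|r^n_{\ell-2}\|_n$ for large $n$, as required.

In (b), $\ell/L_n\to1$ by (2.9). Choose $2\alpha<s$, so that $\epsilon_n(2\alpha)^\ell=o(\tau_n)$.

Suppose that $L^n(\tau_n)\le l:=\ell+D_--2$ infinitely often. By (2.15), condition (2.12) holds with $D=D_--1$. This is impossible if $D_-=0$. Otherwise, Lemma 2.5 leaves some excited $\lambda$ with $|\lambda|>s$ and $k_\lambda=0$. Then $\tau_n\ge\epsilon_n|\lambda|^{L_n}e^{-o(L_n)}$ along a subsequence, a contradiction.

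For the upper bound, let $g=\prod(z-\lambda)^{\nu_\lambda}$, with the product over the hidden $\lambda$ with $|\lambda|>s$. Use the trial polynomial

$$p=\frac{q_n\,g}{q(1)g(1)}\,\omega_{\ell+1-m},$$

which has degree $\ell+1+D_+$. Choose $\eta$ so that $|\lambda|+2\eta<s$ for every $\lambda\in\Lambda$ with $|\lambda|<s$. By (2.2), (2.3), and (2.6),

$$\|p(K_n)f_0^n\|_n\le C\big(\|r_{\ell+1}\|+\epsilon_n(2\alpha)^\ell\big).$$

By Lemma 2.1 and (2.5),

$$\|p(K_n)f_\lambda^n\|_n\le\begin{cases}0,&\lambda\text{ not hidden},\\ C\epsilon_n(|\lambda|+2\eta)^\ell,&\lambda\text{ hidden},\ |\lambda|<s,\\ C\epsilon_n^2(|\lambda|+2\eta)^\ell,&\lambda\text{ hidden},\ |\lambda|>s.\end{cases}$$

Each of these bounds is $o(\tau_n)$, the last because $L_n=o(\log(1/\epsilon_n))$. Hence $L^n(\tau_n)\le\ell+1+D_+$. □

*Proof of Theorem 1.4.* (a) Let $V$ be the range of $\Pi_\lambda$. If $V=\mathbb Cf_\lambda+(K-\lambda)V$, then iterating and using nilpotency shows that $f_\lambda$ generates $V$. This is false, since $\lambda$ is hidden. So some nonzero functional on $V$ annihilates $f_\lambda$ and $(K-\lambda)V$. Composing it with $\Pi_\lambda$, we obtain a unit vector $y$ with $K^*y=\bar\lambda y$ and $(f,y)=0$.

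Let

$$x=\lim_{z\to\lambda}(z-\lambda)^{m_\lambda}(z-K)^{-1}f.$$

If $m_\lambda\ge1$, then $x=(K-\lambda)^{m_\lambda-1}f_\lambda$. If $m_\lambda=0$, then $(\lambda-K)x=f$. In either case $x\ne0$.

Set $Ev=(v,x)y/\|x\|$. Since $\|E\|=1$, item 4 holds, and item 5 is standard perturbation theory [10]. On $\Gamma_\lambda$, the resolvent identity gives

$$\big((z-K_n)^{-1}f,y\big)=\frac{\epsilon_n\big((z-K)^{-1}f,x\big)}{(z-\lambda)\|x\|}+O(\epsilon_n^2).$$

Multiply by $q_\lambda^n$, integrate, and use Lemma 2.1(ii). The result is

$$\big(q_\lambda^n(K_n)f_\lambda^n,y\big)=\epsilon_n\|x\|+O(\epsilon_n^2).$$

So $\lambda$ is excited, and Theorem 1.2 gives the formula for $\Delta_n$.

(b) Choose positive integers $l_n\to\infty$ with $l_n=o(\log(1/\epsilon_n))$ and $2^{l_n/2}\ge g_n$. Since $(2\epsilon_n)^{1/l_n}\to0$, there is a nonincreasing sequence $s_j\to0$ in $(0,1/2]$ with $s_{l_n}^{l_n}>2\epsilon_n$ for large $n$.

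On $\mathbb C\oplus\ell^2$, let $K$ be the direct sum of multiplication by $2$ and the shift $e_{j-1}\mapsto s_je_j$. Take $f=e_0$. Then $R=2$, and (1.1) gives

$$\|r_l\|^{-2}=\sum_{j=0}^l(s_1\cdots s_j)^{-2}\le2s_l^{-2l}.$$

Thus $L_n>l_n$ for large $n$, and part (a) applies. □

### 2.5. Verification of the Example.

Every $\lambda_j$ is semisimple and hidden, with $m_{\lambda_j}=1$. Hence $R=\kappa$. We show that every $\lambda_j$ is excited and that $L_n\sim\log n/\log\log n$. Both facts survive a uniformly equivalent change of norms, so it suffices to treat the quadrature scalar product.

For $\zeta=y-x\in[0,2\pi]$,

$$k(x,y)=\frac\kappa\pi\Big(\frac{\pi^2}{6}-\frac{\pi\zeta}{2}+\frac{\zeta^2}{4}\Big).$$

Its derivative in $y$ is $-\kappa/2$ at $\zeta=0$ and $\kappa/2$ at $\zeta=2\pi$. Apply the Euler–Maclaurin formula in the variable $t$, over one period beginning at a node. For smooth periodic $u$ it gives

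$$K_nP_nu-P_nKu=\frac{\kappa h^2}{12}P_n(Wu)+O(h^4),\qquad W(x)=(1-\tfrac12\cos x)^{-2}.$$

Fix $\lambda=\lambda_j$, and put $\phi=\cos jx+\sin jx$ and $\psi=\cos jx-\sin jx$. By (2.2) and Lemma 2.1,

$$f_\lambda^n=2^{-j}P_n\phi+O(h^2),\qquad q_\lambda^n(z)=z-\lambda+c_n,\qquad c_n=O(h^2).$$

Since $(\phi,\psi)=0$, we have $(f_\lambda^n,P_n\psi)_n=O(h^2)$. Self-adjointness of $K_n$ now gives

$$\begin{aligned}\big(q_\lambda^n(K_n)f_\lambda^n,P_n\psi\big)_n&=\big(f_\lambda^n,(K_n-\lambda)P_n\psi\big)_n+O(h^4)\\&=\frac{2^{-j}\kappa h^2}{12}\int_0^{2\pi}W(x)\cos2jx\,dx+O(h^4).\end{aligned}$$

The integral is positive. Indeed, $W=\sum_{i\ge0}(i+1)2^{-i}\cos^ix$, every power of $\cos x$ has nonnegative Fourier coefficients, and the term $i=2j$ contributes a positive amount. So $\lambda_j$ is excited.

The trial polynomial $\prod_{j\le l}(z-\lambda_j)/(1-\lambda_j)$ gives $\|r_l\|\le C\kappa^l/(l!)^2$. For a lower bound, Lagrange interpolation gives

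$$1=p_l(1)=\sum_{j=1}^{l+1}p_l(\lambda_j)\prod_{i\le l+1,\ i\ne j}\frac{1-\lambda_i}{\lambda_j-\lambda_i}.$$

In this sum,

$$|p_l(\lambda_j)|\le2^j\|r_l\|,\qquad |\lambda_i-\lambda_j|\ge\frac{2\kappa|i-j|}{(l+1)^{3}},\qquad \prod_{i\ne j}|i-j|\ge \frac{l!}{2^l}.$$

Hence $1\le C^l(l+1)^{3l}\|r_l\|/l!$ for $l\ge1$. The two bounds give

$$\log\|r_l\|=-2l\log l+O(l),$$

and so $L_n\sim\log n/\log\log n$. Theorem 1.2 now yields (1.3), and Theorem 1.3(b) with $s=1$ yields (1.4).
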